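# Success-Only Retention: Why a Case Bank Can Do Better Without the Correct Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case-based language-model agents learn during deployment by storing their successes and discarding their failures. This is usually seen as a handicap of binary feedback, which an expert supplying every correct answer would remove. In this paper, we show that the opposite holds in the long run when outcomes are noisy. Consider an agent that reuses the answer of its nearest case and occasionally answers afresh, without favouring worse answers. We prove that its limiting error with a bank of its own successes never exceeds its error with a bank of ground-truth labels. As fresh answers become rare, the Cover–Hart factor of $2$ over the Bayes error falls to at most $5/4$, for any finite answer set and any separable metric space. For two answers, the sharp factor is $(1+\sqrt2)/2$. Splitting the bank into $K$ random shards lowers the factor to at most $1+1/(K+3)$, although the agent still reads one case per query. By comparison, majority voting over $K$ correctly labelled neighbours guarantees only $1+\Theta(K^{-1/2})$ for two answers. The proofs rest on an exact comparison that identifies the worst geometry for learning from successes.

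## 1 Introduction

A large language model (LLM) with frozen parameters can still improve through external memory. In the CASCADE framework of Guo et al. [1], an agent retrieves a past case, generates an answer, and retains the new case only if the answer succeeds. Their analysis counts this rule as a cost, since each failure slows the coverage of the query space. It also assumes that a successful case succeeds with certainty when the same query recurs. This excludes tasks such as triage, sentencing and fault diagnosis, where identical descriptions can have different outcomes.

A supplementary experiment in [1] suggests that retention does more than provide coverage. When the ground-truth answer was stored at every step, performance improved in most settings but deteriorated on four of twelve tasks. The authors attribute this to the difficulty of managing a larger bank within a limited horizon. We ask whether the effect can be permanent: **can a bank of the agent's own successes be better than a bank of correct answers, and by how much?**

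Here, we answer this question for nearest-neighbour retrieval. A ground-truth bank reproduces the noise in the labels, so an agent that copies from it can have up to twice the Bayes error [2]. A success-only bank filters the noise, because an answer spreads only by succeeding repeatedly. We quantify this effect without assumptions on dimension or density, and determine its exact worst case for two answers.

## 2 Retention as Selection

Success-only retention makes the bank an evolving population. Reusing an answer is inheritance, answering afresh is mutation, and discarding a failure is selection.

It is not evident that this selection helps. A reliable answer produces more cases, but these mostly fall where it was already being retrieved. Moreover, each retention decision depends on earlier ones through the geometry of the queries. The stored answers are therefore not conditionally independent, as classical nearest-neighbour analysis requires.

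We handle this dependence by tracing the possible ancestors of a retrieved case backwards in time. We show that this ancestry is least likely to contain a good answer when all queries rank the past cases in the same order. We call this the *hub* geometry. It can be analysed through a weighted Pólya urn, and the resulting bound transfers to every metric space.

## 3 Results

In this section, we summarise the guarantees, which are stated formally in Methods. Let $\alpha$ be the probability that the LLM answers afresh when shown a very close case. We call the LLM *aligned* if its fresh answers do not favour a worse answer over a better one. Uniform guessing is aligned, so the LLM need not know anything about the task.

### 3.1 Results with a Single Bank

**Comparison with ground truth.** For every $\alpha$, success-only retention is asymptotically at least as accurate as ground-truth retention (Theorem 1). With two answers, a failure reveals the correct one, yet the agent loses nothing in the long run by discarding it. For example, take outcome probabilities $(0.8,0.2)$, uniform fresh answers and $\alpha=0.2$. Ground-truth retention has limiting error $0.356$. By Proposition 1 below, success-only retention has limiting error at most $0.313$ in every geometry.

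**Distance from the Bayes error.** As $\alpha\to0$, the error is at most $5/4$ times the Bayes error (Theorem 2). For two answers, the optimal factor is $(1+\sqrt2)/2\approx1.207$ (Theorem 3).

### 3.2 Results with a Sharded Bank

**Stronger selection.** Suppose that each success is stored in one of $K$ random shards, and each query consults one random shard. Different answers can then compete at the same location. The excess error is of order at most $1/K$, without voting, value estimates or any record of failures.

**Table 1. Worst-case ratio of limiting error to Bayes error.** Rows involving an LLM assume alignment and take $\alpha\to0$.

| Bank and decision rule | Two answers | Any finite answer set |
|---|---|---|
| Ground truth, reuse one case | $2$ | $2$ |
| Ground truth, vote over $K$ neighbours | $1+\Theta(K^{-1/2})$ | $1+\Omega(K^{-1/2})$ |
| Successes only, one bank | $(1+\sqrt2)/2$ | at most $5/4$ |
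| Successes only, $K$ shards | $1+(0.278\ldots+o(1))/K$ | at most $1+1/(K+3)$ |

## 4 Discussion

These results show that the Retain step is itself a learning rule. Replacing failures by expert answers speeds up coverage but switches selection off. This offers a second possible explanation for the deterioration reported in [1], which we have not tested on their tasks.

Several limitations remain. First, the guarantees are asymptotic, and we prove no convergence rate. We expect slow convergence for small $\alpha$, so expert answers may well help at short horizons. Second, for a single bank and general answer sets, we locate the best factor only between $1.207$ and $1.25$. Finally, the proof uses random shards, and the corresponding question for a uniform choice among the $K$ nearest cases is open.

## 5 Methods

### 5.1 Problem Formulation

Let $(\mathcal Q,d)$ be a separable metric space and $\mathcal A$ a finite answer set. Queries and correct answers $(q_t,y_t)$ are i.i.d., with $q_t\sim\mathcal P$ and $\eta_a(q)=\mathbb P(y_t=a\mid q_t=q)$. The Bayes error is
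$$L^\star=\mathbb E\big[1-\max_a\eta_a(q_1)\big].$$
A case is a pair $(q',a')$. Given a query and a possibly empty case $c$, the LLM samples an answer from $p_{\rm LLM}(\cdot\mid q,c)$ using fresh randomness.

**Assumption 1.** There is $\alpha\in(0,1)$ such that, for $\mathcal P$-almost every $x$, the function $\eta$ is continuous at $x$ and
$$p_{\rm LLM}\big(a\mid q,(q',a')\big)\to(1-\alpha)\mathbf 1\{a=a'\}+\alpha\pi_a(x)$$
along all sequences $q,q'\to x$. Here $\pi(x)$ is a probability vector with positive entries.

**Assumption 2.** There is $p_{\min}>0$ such that $\sum_a p_{\rm LLM}(a\mid q,c)\eta_a(q)\ge p_{\min}$ for all $q$ and $c$.

Assumption 2 is the positivity condition used in [1]. Assumption 1 constrains the LLM only for very close cases. Our proofs are pointwise in $x$, so they also allow $\alpha$ to depend on $x$, with the error terms averaged. For two answers, this covers every continuous, strictly positive response in which showing an answer makes it more likely.

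The LLM is *aligned* if, for almost every $x$, $\eta_a(x)>\eta_b(x)$ implies $\pi_a(x)\ge\pi_b(x)$.

### 5.2 Sharded Case-Based Learning

The bank consists of $K\ge1$ initially empty shards. Each round draws independent $k_t,s_t$ uniformly from $\{1,\dots,K\}$, and a priority $w_t$ uniformly from $[0,1]$.

**Algorithm 1.** For $t=1,2,\dots$:

1. Retrieve the case $c_t$ in shard $k_t$ whose query is nearest to $q_t$. Break ties by lowest priority, and use the empty case if the shard is empty.
2. Sample $a_t\sim p_{\rm LLM}(\cdot\mid q_t,c_t)$ and observe whether $a_t=y_t$.
3. If $a_t=y_t$, store $(q_t,a_t)$ in shard $s_t$ with priority $w_t$.

For $K=1$, this is the loop of [1] with a fixed nearest-neighbour retriever. Let $L^{\rm suc}=\limsup_t\mathbb P(a_t\ne y_t)$. Define $L^{\rm gt}$ in the same way for *ground-truth retention*, in which step 3 always stores $(q_t,y_t)$.

### 5.3 Error Guarantees

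We suppose that Assumptions 1 and 2 hold, and defer the proofs to the Supplementary Notes. Logarithms are natural. Set
$$h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha),\qquad \varepsilon(\alpha)=h(\alpha)+2\alpha .$$

**Theorem 1.** If the LLM is aligned, then $L^{\rm suc}\le L^{\rm gt}$ for every $K$ and $\alpha$.

**Theorem 2.** If the LLM is aligned, then
$$L^{\rm suc}\le\Big(1+\frac1{K+3}\Big)L^\star+\varepsilon(\alpha).$$
Without alignment, if $\pi_\star(x)$ is the probability that $\pi(x)$ gives to a Bayes-optimal answer, then
$$L^{\rm suc}\le L^\star+\frac{\mathbb E\log(1/\pi_\star)}{K+3}+\varepsilon(\alpha).$$

For two answers, define
$$\Phi_K=\mathbb E\,\frac{\eta_1\eta_2(\eta_1^K+\eta_2^K)}{\eta_1^{K+1}+\eta_2^{K+1}},\qquad \gamma_K=\max_{0\le\rho\le1}\frac{\rho^K(1-\rho)}{1+\rho^{K+1}}.$$
Thus $\Phi_K$ is the error of choosing answer $a$ with probability proportional to $\eta_a^{K+1}$.

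**Theorem 3.** For two answers and an aligned LLM,
$$L^{\rm suc}\le\Phi_K+K\varepsilon(\alpha)\le(1+\gamma_K)L^\star+K\varepsilon(\alpha).$$
Conversely, there are an atomless distribution on a compact subset of $\ell_2$ and aligned LLMs, one for each $\alpha$, such that $L^{\rm suc}\to\Phi_K$ as $\alpha\to0$ for every constant $\eta$. Hence the factor $1+\gamma_K$ is optimal.

**Remark 1.** We have $\gamma_1=(\sqrt2-1)/2$, attained at $\rho=\sqrt2-1$. Substituting $\rho=e^{-y/K}$ gives $K\gamma_K\to\max_{y\ge0}y/(1+e^y)\approx0.278$.

**Remark 2.** For odd $K$, the limiting error of the $K$-nearest-neighbour vote on ground-truth labels is at least $\Phi_K$ on every distribution considered here. Indeed, let $\rho=\eta_2/\eta_1\le1$. Each label pattern electing answer 2 has at least $\rho^K$ times the probability of its complement. The vote therefore chooses the worse answer with odds at least $\rho^K$, whereas $\Phi_K$ corresponds to odds $\rho^{K+1}$.

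## References

1. S. Guo, Y. Du, H. Chen, Y. Chang and J. Wang. CASCADE: Case-based continual adaptation for large language models during deployment. arXiv:2605.06702, 2026.
2. T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 13, 1967.
3. D. Wilson. Asymptotic properties of nearest neighbor rules using edited data. *IEEE Trans. Syst. Man Cybern.*, 2, 1972.
4. P. Devijver and J. Kittler. On the edited nearest neighbor rule. *Proc. 5th Int. Conf. Pattern Recognition*, 1980.
5. L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
6. J. Ryu and Y.-H. Kim. One-nearest-neighbor search is all you need for minimax optimal regression and classification. arXiv:2202.02464, 2022.
7. G. Monea, A. Bosselut, K. Brantley and Y. Artzi. LLMs are in-context bandit reinforcement learners. arXiv:2410.05362, 2024.
8. Y. Yang and D. Zhu. Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Ann. Statist.*, 30, 2002.
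9. D. Aldous. Random partitions of the plane via Poissonian coloring, and a self-similar process of coalescing planar partitions. arXiv:1701.00131, 2017.
10. A.-L. Basdevant and A. Singh. Random sequential nearest-neighbor coloring on trees. arXiv:2606.24793, 2026.
11. S. Krone and C. Neuhauser. Ancestral processes with selection. *Theor. Popul. Biol.*, 51, 1997.
12. J. Lember and C. Watkins. An evolutionary model that satisfies detailed balance. *Methodol. Comput. Appl. Probab.*, 2022.

# Supplementary Notes

## A Comparison with Existing Works

**Nearest-Neighbour Rules and Editing.** The factor $2$ is due to Cover and Hart [2], and the order $K^{-1/2}$ for voting is classical [5]. The closest precedent for our work is editing [3, 4], which deletes misclassified points from a fully labelled sample. One round of holdout editing with one neighbour has limiting error $\Phi_1$, and repeated editing approaches the Bayes error [4]. The constant $1.207$ thus already occurs in that setting, where an independent sample filters the data a prescribed number of times. In Algorithm 1, the bank filters its own input indefinitely, and $\Phi_1$ arises as a worst case over geometries. Ryu and Kim [6] study voting over the nearest neighbours of random shards in supervised learning.

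**Learning from Successes.** Monea et al. [7] found empirically that keeping only rewarded episodes, with enough randomness, lets LLMs learn in context. Guo et al. [1] bound regret under a condition that excludes outcome noise. Nonparametric bandit algorithms reach the Bayes error under noise by estimating rewards from both successes and failures [8]. Our subject is what the retention rule achieves by itself, and we know of no earlier noisy-outcome guarantee for it.

**Colouring Processes and Population Genetics.** Processes in which each new point copies its nearest predecessor have been studied without selection [9, 10], and we borrow the time reversal used by Aldous [9]. Our marks and ancestry adapt the ancestral selection graph of Krone and Neuhauser [11]. Fitness-weighted exchangeable laws are known to be stationary for Moran-type models [12]. The new ingredient is Lemma 2, which compares the ancestry in an arbitrary metric space with that of a hub.

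## B Retrieval Analysis

### B.1 Preliminary

For parameters $u_+>0$, $u_-\ge0$ and $0<v_-\le v_+$, put
$$\lambda_\pm=u_++u_-+v_\pm,\qquad \rho=v_-/v_+,\qquad \theta_\pm=Ku_\pm/v_\pm,\qquad\theta=\theta_++\theta_- .$$
Starting from $z_0=\theta_-/\theta$, define
$$p_{n}=\frac{\rho z_{n-1}}{1-(1-\rho)z_{n-1}},\qquad z_n=\frac{\theta_-+np_n}{\theta+n}\qquad(n\ge1).\tag{S1}$$
In particular, $p_1=u_-/(u_++u_-)$. Finally, let
$$\Psi=p_{K+1}+\frac{u_-}{\lambda_+}\log\frac{\lambda_+}{\lambda_-}.$$

Fix a point $x$ in the support of $\mathcal P$ at which Assumption 1 holds. By separability, almost every point qualifies. Throughout this note, we condition on $q_t=x$ and evaluate $\eta$ and $\pi$ at $x$.

**Proposition 1.** Let $G\subset\mathcal A$ be a nonempty set of "good" answers, and set
$$u_+=\alpha\sum_{a\in G}\pi_a\eta_a,\qquad u_-=\alpha\sum_{a\notin G}\pi_a\eta_a.$$
Suppose that $0<v_-\le v_+$, that $(1-\alpha)\eta_a\ge v_+$ on $G$, and that $(1-\alpha)\eta_a\le v_-$ off $G$. Then the answer $\hat a_t$ of the retrieved case satisfies
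$$\limsup_t\mathbb P(\hat a_t\notin G)\le\Psi .$$

### B.2 Marks, Ancestry and the Hub Process

In Sections B.2 and B.3, we assume $u_\pm>0$ and $\lambda_+\le1$. Give each round $j$ an i.i.d. mark $m_j$, independent of all the variables $q,k,s,w$. A mark converts a retrieved sign $\sigma$ into an outcome $\phi(m,\sigma)$. The outcomes $+$, $0$ and $-$ represent storing a good answer, storing nothing and storing a bad answer. They are ordered by $-<0<+$.

| Mark $m$ | Probability | $\phi(m,+)$ | $\phi(m,-)$ |
|---|---|---|---|
| $\oplus$ | $u_+$ | $+$ | $+$ |
| $\ominus$ | $u_-$ | $-$ | $-$ |
| $\mathsf C$ | $v_-$ | $+$ | $-$ |
| $\mathsf S$ | $v_+-v_-$ | $+$ | $0$ |
| $\mathsf V$ | $1-\lambda_+$ | $0$ | $0$ |

We call $\oplus,\ominus,\mathsf C$ *blocking* marks, since they always store something. Their total probability is $\lambda_-$.

For a round $j$, list all $i<j$ with $s_i=k_j$ in increasing lexicographic order of $(d(q_j,q_i),w_i)$. Let $\operatorname{scan}(j)$ be this list up to and including its first blocking round, or the whole list if there is none.

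Fix a cutoff $t_0<t$. The *ancestry* $\mathcal D$ is the smallest set that contains $\operatorname{scan}(t)$, and contains $\operatorname{scan}(j)$ whenever $j\in\mathcal D$, $j>t_0$ and $m_j\in\{\mathsf C,\mathsf S\}$. Let $\mathcal E$ be the event that no round of $\mathcal D$ has mark $\oplus$. We write $\mathbb P_{\rm hub}$ for probabilities when $d\equiv0$, so that every list is ordered by priority.

The *hub process* is defined forwards in time. Set $\sigma_j=\sigma_0$ for $j\le t_0$, where $\sigma_0$ is a fixed sign, and set $\xi_j=\phi(m_j,\sigma_j)$ for all $j$. A round is stored in shard $s_j$ if $\xi_j\neq0$. The *leader* of a shard is its stored round of lowest priority. For $j>t_0$, let $\sigma_j$ be the outcome of the current leader of shard $k_j$, or $-$ if there is none.

Non-blocking rounds never have outcome $-$, and blocking rounds are always stored. Hence, for $j>t_0$,
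$$\sigma_j=+\iff \xi_i=+\text{ for some }i\in\operatorname{scan}(j).\tag{S2}$$
Also, $\xi_i=+$ exactly when $m_i=\oplus$, or when $m_i\in\{\mathsf C,\mathsf S\}$ and $\sigma_i=+$. Iterating these two facts with $\sigma_0=-$ gives
$$\mathbb P_{\rm hub}(\mathcal E)=\mathbb P_{\rm hub}(\sigma_t=-).\tag{S3}$$

To analyse this probability, consider a Pólya sequence of signs $\omega_1,\omega_2,\dots$. Given its first $n$ terms, the next term equals $\pm$ with probability $(\theta_\pm+\#\{i\le n:\omega_i=\pm\})/(\theta+n)$. Let $\mu_n$ be its law reweighted by $\prod_{i\le n}v_{\omega_i}$ and normalised.

Under $\mu_n$, the first $n$ signs are exchangeable and the next follows the urn rule. Passing to $\mu_{n+1}$ multiplies the odds of $\omega_{n+1}=-$ by $\rho$. By induction, (S1) therefore gives
$$\mu_n(\omega_1=-)=p_n,\qquad\mu_n(\omega_{n+1}=-)=z_n.$$

**Lemma 1.** Suppose $t_0\to\infty$ and $t/t_0\to\infty$. For either choice of $\sigma_0$,
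$$\limsup\mathbb P_{\rm hub}(\sigma_t=-)\le\Psi,$$
$$\liminf\mathbb P_{\rm hub}(\sigma_t=-)\ge\mu_{K+1}(\omega_1=\dots=\omega_{K+1}=-)-\frac{Ku_+}{\lambda_-}\log\frac{\lambda_+}{\lambda_-}.$$

*Proof.* We first simplify the changes of leader. The outcome of a round is independent of its own pair $(s,w)$. We may therefore draw the pairs of successive stored rounds in advance, as an i.i.d. sequence independent of the marks and the $k_j$.

Let $J_n=k$ if the $n$th stored round becomes the leader of shard $k$, and $J_n=0$ if it becomes no leader. Given the shards and relative priorities of the earlier stored rounds,
$$\mathbb P(J_n=k)=\frac1{K(n_k+1)},$$
where the current shard size $n_k$ has law $\operatorname{Bin}(n-1,1/K)$. Since $\mathbb E(n-K(n_k+1))^2=O(n)$ and $\mathbb E(n_k+1)^{-2}=O(n^{-2})$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big|\frac1{K(n_k+1)}-\frac1n\Big|=O(n^{-3/2}).$$
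By stepwise coupling, we can replace $(J_n)_{n>t_0}$ by independent variables with $\mathbb P(J_n=k)=1/n$ for each shard $k$, at a total variation cost of $O(t_0^{-1/2})$. With probability tending to one, every shard has a leader once $t_0$ rounds have been stored. All subsequent rounds lie beyond the cutoff.

Next, let $Y_n$ be the fraction of negative leaders after $n\ge t_0$ rounds have been stored. When this fraction is $Y$, a round is stored with probability $\lambda(Y)=\lambda_+(1-Y)+\lambda_-Y$. Independently of the waiting time, the next stored sign is negative with probability
$$b(Y)=\frac{u_-+v_-Y}{\lambda(Y)}.$$
At step $n$, the vector of leader signs thus has transition matrix $(1-K/n)I+(K/n)\Pi$. Here $\Pi$ replaces a uniformly chosen coordinate by a sign that is negative with probability $b(Y)$. Since $0<b<1$, the matrix $\Pi$ is irreducible and aperiodic.

Its stationary law is that of $(\omega_1,\dots,\omega_K)$ under $\mu_{K+1}$. Indeed, given these signs, the weights of $\omega_{K+1}=-$ and $\omega_{K+1}=+$ are
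$$v_-(\theta_-+KY)=K(u_-+v_-Y)\quad\text{and}\quad K\big(u_++v_+(1-Y)\big).$$
So $\omega_{K+1}$ is negative with probability $b(Y)$, and exchanging it with a uniform coordinate preserves the law by exchangeability.

Now fix $\delta\in(0,1)$, and put $n_-=\lfloor(1-\delta)\lambda_-t\rfloor$ and $n_+=\lceil(1+\delta)\lambda_+t\rceil$. The number of $\Pi$-steps between $t_0$ and $n_-$ tends to infinity in probability. The law at step $n_-$ therefore converges to the stationary law, and $\mathbb EY_{n_-}\to p_{K+1}$.

Let $N$ be the number of rounds stored before round $t$. It lies between the number of blocking marks and the number of marks other than $\mathsf V$. Hence $n_-\le N\le n_+$ with probability tending to one, and
$$\mathbb P_{\rm hub}(\sigma_t=-)=\mathbb EY_{n_-}+\sum_{n=n_-+1}^{n_+}\mathbb E\big[(Y_n-Y_{n-1})\mathbf 1\{n\le N\}\big]+o(1).$$
The event $\{n\le N\}$ is determined by the time at which the $n$th stored round occurs. Given that time and the earlier history, the increment has mean $(b(Y_{n-1})-Y_{n-1})/n$. Moreover,
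$$b(Y)-Y=\frac{u_-(1-Y)-u_+Y-(v_+-v_-)Y(1-Y)}{\lambda(Y)}\le\frac{u_-}{\lambda_+}.$$
Summing over $n$ and letting $\delta\to0$ proves the upper bound.

For the lower bound, suppose that all leaders are negative at step $n_-$. The probability of first leaving this state at step $n$ is at most $(K/n)u_+/\lambda_-$. A union bound over $n_-<n\le n_+$, followed by $\delta\to0$, completes the proof. ∎

### B.3 The Hub Is the Worst Geometry

The next comparison is exact at every horizon.

**Lemma 2.** For every query distribution, every $x$ and all $t_0<t$, we have $\mathbb P(\mathcal E)\le\mathbb P_{\rm hub}(\mathcal E)$.

*Proof.* Condition on the unordered set of triples $(q_i,w_i,s_i)$, $i<t$, which we call *items*. Their arrival order is uniform. Their marks and lookup shards $k_i$ are i.i.d. and independent of this order.

We reveal $\mathcal D$ backwards. First perform the scan of round $t$. An item becomes *active* when it is first scanned, and its mark is revealed at that moment. Then, for $j=t-1,\dots,t_0+1$, reveal and remove the item that arrived at round $j$. If it is active with mark $\mathsf C$ or $\mathsf S$, reveal $k_j$ and perform its scan among the remaining items. Given everything revealed, the next item removed is uniform among those remaining, its lookup shard is uniform, and the marks of inactive items are i.i.d.

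Let the state $\zeta$ record, for each shard, the number of remaining inactive items and the number of remaining active items of each mark. Send the state to an absorbing state $\dagger$ once a mark $\oplus$ is revealed. The law of a removal depends only on $\zeta$. A scan is of one of two kinds.

1. *The shard has no active blocking item.* The scan activates inactive items one at a time, until it finds a blocking mark or exhausts them. The law of the new state does not depend on the geometry.
2. *The shard has an active blocking item.* The scan activates zero or more inactive items, one at a time. Each decision to continue depends only on what has been revealed.

In the hub, the active items of a shard are always its remaining items of lowest priority. A scan of the second kind then activates nothing, so the hub state is a Markov chain. Let $V(\zeta)$ be the probability that this chain, started between two steps in state $\zeta$, avoids $\dagger$ until the exploration ends. Set $V(\dagger)=0$.

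Suppose that $\zeta'$ is obtained from $\zeta$ by activating one inactive item of a given shard, with a fresh mark. We claim that
$$\mathbb EV(\zeta')\le V(\zeta).\tag{S4}$$
To see this, realise $\zeta$ as a hub configuration in which the active items have the lowest priorities in each shard. Realise $\zeta'$ by also activating the next item of the given shard. Run both explorations with the same marks, removal order and lookup shards. The set scanned by an item does not depend on which items are active. By induction, the second active set always contains the first. Thus the second run finds a mark $\oplus$ whenever the first does, which proves (S4).

Now consider the exploration in the given metric space. Removals and scans of the first kind have the same law as in the hub chain. A scan of the second kind adds a bounded number of activations, none of which increases the conditional mean of $V$, by (S4). Hence $V$ of the current state is a supermartingale, with terminal value $\mathbf 1_{\mathcal E}$. The initial scan is of the first kind, so the state after it has the same law in both geometries. Taking expectations proves the lemma. ∎

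We also need the ancestry to stay near $x$ and to avoid the earliest rounds.

**Lemma 3.** For every $r>0$, there are cutoffs with $t_0\to\infty$ and $t/t_0\to\infty$ such that, with probability tending to one, every $j\in\mathcal D$ satisfies $j>\sqrt t$ and $d(q_j,x)<r$.

*Proof.* First take $t_0=\lceil\beta t\rceil$ for a fixed $\beta\in(0,1)$, and use the exploration above. Each scan activates at most $1/\lambda_-$ new items in conditional expectation. Let $Z_j$ count the items activated so far when $j$ items remain. The next item removed is active with probability at most $Z_j/j$. Thus $\mathbb EZ_{j-1}\le(1+1/(\lambda_-j))\mathbb EZ_j$, and
$$\mathbb E|\mathcal D|\le\lambda_-^{-1}\beta^{-1/\lambda_-}.\tag{S5}$$
When the exploration ends, the order of the remaining $t_0$ items is still uniform. So $\mathcal D$ contains a round $j\le\sqrt t$ with probability at most $\mathbb E|\mathcal D|\sqrt t/t_0\to0$.

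Next, fix $\delta>0$. Since $x$ lies in the support, with probability tending to one every shard has a blocking round $i\le t_0$ with $d(q_i,x)<\delta$. A scan from $j>t_0$ then reaches no further than distance $d(q_j,x)+\delta$ from $q_j$. Consequently,
$$d(q_i,x)\le2d(q_j,x)+\delta\qquad\text{for all }i\in\operatorname{scan}(j).$$
Every query in $\mathcal D$ is therefore within $2^{|\mathcal D|}\delta$ of $x$. By (S5), the probability that this radius is at least $r$ can be made arbitrarily small, uniformly in $t$, by decreasing $\delta$.

The probability statement thus holds for each fixed $\beta$. Letting $\beta$ decrease to zero sufficiently slowly gives the required cutoffs. ∎

### B.4 Proof of Proposition 1

The parameters of the proposition satisfy $u_+>0$ and $\lambda_+\le1$. Fix $\delta\in(0,u_+)$, and define the marks using $u_+-\delta$ and $u_-+\delta$ in place of $u_+$ and $u_-$.

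In Algorithm 1, set $\sigma_j=+$ if round $j$ retrieves an answer in $G$, and $\sigma_j=-$ otherwise. Let $\xi_j$ be $+$, $0$ or $-$ according to whether it stores an answer in $G$, nothing, or an answer outside $G$. Call the round *regular* if $d(q_j,x)<r$ and it retrieves a case whose query is within $3r$ of $x$.

As both queries approach $x$, the probabilities of outcomes $+$ and $-$ after retrieving $a'$ converge to
$$u_++(1-\alpha)\eta_{a'}\mathbf 1\{a'\in G\}\quad\text{and}\quad u_-+(1-\alpha)\eta_{a'}\mathbf 1\{a'\notin G\}.$$
For sufficiently small $r$, the conditional law of $\xi_j$ on a regular round therefore stochastically dominates that of $\phi(m_j,\sigma_j)$. In each round, draw the mark first, and then draw the answer and label through a monotone coupling if the round is regular. This preserves the law of the algorithm, keeps the marks i.i.d. and independent of $q,k,s,w$, and ensures that
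$$\xi_j\ge\phi(m_j,\sigma_j)\quad\text{on regular rounds.}\tag{S6}$$

By Assumption 2, with probability tending to one, every shard holds a case within $r$ of $x$ by round $\sqrt t$. All later rounds with $d(q_j,x)<r$ are then regular. With the cutoffs of Lemma 3, all rounds of $\mathcal D$ are thus regular with probability tending to one. We work on this event.

Suppose that $\operatorname{scan}(j)$ is used in constructing $\mathcal D$, and that $\sigma_j=-$. By (S6), all rounds of this scan except possibly the last have outcome $0$ or $+$. If any had outcome $+$, then the first stored round in the list would be positive, and round $j$ would have retrieved it. So none has outcome $+$. Applying (S6) again, no scanned round has mark $\oplus$, and every scanned round $i$ with mark $\mathsf C$ or $\mathsf S$ has $\sigma_i=-$.

By backward induction, $\sigma_t=-$ implies $\mathcal E$. Lemma 2 now yields
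$$\mathbb P(\sigma_t=-)\le\mathbb P(\mathcal E)+o(1)\le\mathbb P_{\rm hub}(\mathcal E)+o(1).$$
Apply (S3) and Lemma 1, and let $\delta\to0$ using the continuity of $\Psi$. ∎

## C Proof of the Main Results

We first bound the recursion (S1).

**Lemma 4.** Let $B=\sum_{n=1}^K\log(1+\theta_-/n)$. Then
$$p_{K+1}\le\frac{u_-\rho^K}{u_++u_-\rho^K}+B,\tag{S7}$$
$$(K+3)(1-\rho)\,p_{K+1}\le\log\frac{u_++u_-}{u_+}+B.\tag{S8}$$

*Proof.* If $u_-=0$, then every $p_n$ is zero, so assume $u_->0$. For $n\ge1$,
$$1-z_n=\frac{\theta_++n(1-p_n)}{\theta_++\theta_-+n}\ge\frac{1-p_n}{1+\theta_-/n}.\tag{S9}$$
Also, $1-p_{n+1}=f(1-z_n)$, where $f(g)=g/(\rho+(1-\rho)g)$. This function is increasing and satisfies $f(\kappa g)\ge\kappa f(g)$ for $\kappa\in[0,1]$. Iterating gives
$$1-p_{K+1}\ge e^{-B}f^{\circ K}(1-p_1)=e^{-B}\frac{u_+}{u_++u_-\rho^K},$$
which implies (S7).

For (S8), note that $p_{n+1}\le z_n$, that $p_{n+1}$ is increasing in $z_n$, and that
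$$z_n=z_0-\frac n{n+\theta}(z_0-p_n).$$
By induction, both sequences are non-increasing. In particular, $z_n\ge p_{K+1}$ for $n\le K$.

Write $\Lambda(z)=-\log(1-z)$. For $n\le K$,
$$\Lambda(p_{n+1})=\Lambda(z_n)+\log\big(1-(1-\rho)z_n\big)\le\Lambda(z_n)-(1-\rho)p_{K+1}.$$
Use this for $n=1,\dots,K-1$, together with (S9) for $n=1,\dots,K$, to obtain
$$\Lambda(z_K)\le\Lambda(p_1)+B-(K-1)(1-\rho)p_{K+1}.$$
For the last step, put $g=1-z_K$ and $\tau=1-(1-\rho)z_K$. Since $\tau+g/\tau\ge2\sqrt g$,
$$(1-\rho)p_{K+1}=\frac{1+g-\tau-g/\tau}{1-g}\le\frac{1-\sqrt g}{1+\sqrt g}=\tanh\frac{\Lambda(z_K)}4\le\frac{\Lambda(z_K)}4.$$
Combining the last two displays proves (S8). ∎

Now fix $x$ as in Note B. Number the answers so that $\eta_1\ge\eta_2\ge\cdots$, breaking ties by decreasing $\pi$. Define
$$F_i=\sum_{a\le i}\eta_a,\qquad H_i=\frac{\sum_{a\le i}\pi_a\eta_a}{\sum_a\pi_a\eta_a}.$$
We always have $H_i\ge\pi_1$, since $\sum_a\pi_a\eta_a\le\eta_1$. Under alignment, $\pi$ is non-increasing, and so $H_i\ge F_i$.

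Under either retention rule, the retrieved query converges to $x$ in probability. Assumption 1 and summation by parts give
$$\begin{aligned}\mathbb P(a_t\ne y_t\mid q_t=x)={}&1-\eta_1+\alpha\Big(\eta_1-\sum_a\pi_a\eta_a\Big)\\&+(1-\alpha)\sum_{i<|\mathcal A|}(\eta_i-\eta_{i+1})\,\mathbb P(\hat a_t>i\mid q_t=x)+o(1).\end{aligned}\tag{S10}$$
By the reverse Fatou lemma, it suffices to bound the limit superior of this expression at each $x$.

*Proof of Theorem 1.* For an index with $\eta_i>\eta_{i+1}$, apply Proposition 1 with $G=\{1,\dots,i\}$ and $v_+=v_-=(1-\alpha)\eta_i$. The recursion is constant and $\lambda_+=\lambda_-$, so
$$\limsup_t\mathbb P(\hat a_t>i\mid q_t=x)\le1-H_i.\tag{S11}$$
Under ground-truth retention, the stored labels are conditionally independent given the queries. By continuity of $\eta$, the same probability then converges to $1-F_i\ge1-H_i$. The result follows from (S10), with dominated convergence for $L^{\rm gt}$. ∎

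*Proof of Theorem 2.* Consider an index with $\eta_i>\eta_{i+1}$. If $\eta_{i+1}=0$, its term in (S10) vanishes by (S11), which does not require alignment. Otherwise, apply Proposition 1 with
$$G=\{1,\dots,i\},\qquad v_+=(1-\alpha)\eta_i,\qquad v_-=(1-\alpha)\eta_{i+1}.$$
Since $u_-\le\alpha\eta_{i+1}$, we have $\theta_-\le K\alpha/(1-\alpha)$. Comparing the sum $B$ with an integral gives
$$B\le K\int_0^1\log\Big(1+\frac{\alpha}{(1-\alpha)s}\Big)ds=\frac{Kh(\alpha)}{1-\alpha}.\tag{S12}$$
Since $\lambda_+\ge(1-\alpha)\eta_i$ and $\lambda_+/\lambda_-\le1/\rho$, we also have
$$(1-\alpha)\frac{u_-}{\lambda_+}\log\frac{\lambda_+}{\lambda_-}\le\alpha\rho\log\frac1\rho\le\alpha.\tag{S13}$$
As $\eta_i-\eta_{i+1}=\eta_i(1-\rho)$, these bounds and (S8) yield
$$(1-\alpha)(\eta_i-\eta_{i+1})\Psi\le\eta_i\Big(\frac{\log(1/H_i)}{K+3}+h(\alpha)+\alpha\Big).$$
Summing over $i$, the limit superior in (S10) is at most
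$$1-\eta_1+\frac1{K+3}\sum_i\eta_i\log\frac1{H_i}+\varepsilon(\alpha).$$
The inequality $H_i\ge\pi_1\ge\pi_\star$ proves the bound without alignment. Under alignment, $H_i\ge F_i$ and $\eta_i=F_i-F_{i-1}$, so
$$\sum_i\eta_i\log\frac1{H_i}\le\eta_1\log\frac1{\eta_1}+\int_{\eta_1}^1\log\frac1s\,ds=1-\eta_1.$$
Averaging over $x$ completes the proof. ∎

*Proof of Theorem 3.* We begin with the upper bound. The cases $\eta_1=\eta_2$ and $\eta_2=0$ follow from (S10) and (S11). Otherwise, use the preceding parameters with $i=1$. Alignment gives $u_-/u_+\le\rho=\eta_2/\eta_1$. By (S7), (S12) and (S13), the limit superior in (S10) is at most
$$\eta_2+(\eta_1-\eta_2)\frac{\rho^{K+1}}{1+\rho^{K+1}}+Kh(\alpha)+2\alpha.$$
The first two terms form the integrand of $\Phi_K$, and their sum equals
$$\eta_2\Big(1+\frac{\rho^K(1-\rho)}{1+\rho^{K+1}}\Big)\le(1+\gamma_K)\eta_2.$$

For the converse, take constant $\eta_1\ge\eta_2>0$; the case $\eta_2=0$ follows from the upper bound. Let the LLM copy with probability $1-\alpha$ and otherwise guess uniformly. It also guesses uniformly on the empty case. The outcomes can then be generated exactly as $\phi(m_j,\sigma_j)$, with
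$$u_+=\alpha\eta_1/2,\quad u_-=\alpha\eta_2/2,\quad v_+=(1-\alpha)\eta_1,\quad v_-=(1-\alpha)\eta_2,$$
where $\sigma_j$ is a fair coin if the case is empty.

We construct a distribution that behaves as a hub along a sequence of horizons. Define recursively $t_l=lM_1\cdots M_{l-1}$ and $M_l=lt_l^2$. Let the $I_l$ be independent and uniform on $\{1,\dots,M_l\}$. With orthonormal vectors indexed by finite words, put
$$q=\sum_{l\ge1}4^{-l}(1+I_l/M_l)\,e_{I_1\cdots I_l}.$$
This distribution is atomless. It is supported on a continuous image of a product of finite sets, which is compact.

At horizon $t_l$, call a round *local* if its query shares the indices $I_1,\dots,I_{l-1}$ with $q_{t_l}$. The number $n$ of local rounds has law $1+\operatorname{Bin}(t_l-1,l/t_l)$, so it tends to infinity in probability. With probability at least $1-1/l$, the first $t_l$ queries have distinct values of $I_l$. On this event, two different local queries satisfy
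$$\|q-q'\|^2=W(q)+W(q')<10\cdot16^{-l},\qquad W(q)=\sum_{i\ge l}16^{-i}(1+I_i/M_i)^2.$$
A local and a non-local query have squared distance at least $32\cdot16^{-l}$. Hence a local round retrieves the local case of smallest $W$ in its shard, whenever one exists. Given the set of local rounds, their values of $W$ are i.i.d. and atomless, so they serve as hub priorities.

Compare the local rounds with the hub process that has the same marks, shards and priorities, with $t_0=\lfloor\sqrt n\rfloor$ and $\sigma_0=+$. With probability tending to one, each shard receives a blocking mark among the first $t_0$ local rounds. Both processes then obey (S2) after the cutoff. Since $\phi$ is monotone in $\sigma$, induction shows that the actual signs are at most the hub signs.

Lemma 1 therefore bounds the limit inferior of the probability of retrieving answer 2 at round $t_l$ from below by
$$\mu_{K+1}(\omega_1=\dots=\omega_{K+1}=-)-O(\alpha),$$
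for fixed $K$ and $\eta$. As $\alpha\to0$, we have $\theta_+=\theta_-\to0$. The first $K+1$ signs of the Pólya sequence are then all positive or all negative, each with probability tending to $1/2$. After reweighting, the lower bound converges to
$$\frac{\eta_2^{K+1}}{\eta_1^{K+1}+\eta_2^{K+1}}.$$
Thus $\liminf_{\alpha\to0}L^{\rm suc}\ge\Phi_K$, matching the upper bound. Choosing $\eta_2/\eta_1$ to attain $\gamma_K$ shows that the factor $1+\gamma_K$ is optimal. ∎
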